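\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\gain}{\mathrm{gain}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Max-sum diversity over network flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\emph{Max-sum diversification} asks for a feasible set of items with the largest sum of pairwise distances. For distances of \emph{negative type}, approximation schemes are known under one or two matroid constraints. They depend on the freedom to exchange or discard a few items. This freedom disappears when the items must form a perfect matching or a path, and the natural relaxation then has an unbounded integrality gap.

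We give a deterministic PTAS for distances of negative type under arbitrary \emph{network flow constraints}. These include bipartite perfect matchings, paths in acyclic digraphs, and every system defined by a network matrix. The output is exactly feasible. For general metrics we obtain the factor $1/2-\epsilon$, which is best possible if planted clique is hard. In contrast, for transposes of network matrices a constant factor would give subexponential algorithms for SAT.

The key is a structural property of flows. Once $O(\epsilon^{-4})$ suitable variables are fixed, every solution that is far from optimal can be improved along a cycle that removes only a small share of its value. Fixing these variables also closes the gap of the relaxation. The method extends to any constant number of distances and linear scores at once.
\end{abstract}

\section{Introduction}

A recommendation is more useful when its items differ from each other. Often the items also have to fit together. The legs of an itinerary must lead to the destination, a schedule must fill every slot, and a panel must meet exact quotas by region as well as by profession. In each case, a selection with one item missing is no solution at all.

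We measure the diversity of a set $S$ of items by its \emph{dispersion}
\[
f(S)=\sum_{i,j\in S}d(i,j),
\]
where $d$ is a distance on the set $X$ of all items. Many distances used in practice, among them $\ell_1$, $\ell_2$, cosine and Jaccard, are of \emph{negative type}, see~\cite{CEZ16}.

\bigskip\noindent
The version of \emph{max-sum diversification} ($\MSD$) studied here is the following. We are given a digraph $G=(V,E)$ with $n$ arcs and a vector $b\in\mathbb Z^V$. The items form a subset $X\subseteq E$, and the other arcs are auxiliary. Let $D$ be the matrix of the distances, padded with zeros for the auxiliary arcs. The problem is
\begin{equation}\label{eq:msd}
\begin{array}{ll}
\text{maximize} & x^TDx\\[1ex]
\text{subject to} & x(\mathrm{out}(v))-x(\mathrm{in}(v))=b_v\quad\text{for } v\in V,\\[1ex]
& x\in\{0,1\}^E.
\end{array}
\end{equation}
We call these \emph{flow constraints}. They express cardinality constraints, perfect matchings and subgraphs with prescribed degrees in bipartite graphs, common bases of two laminar matroids, and paths in acyclic digraphs. They also express $Ax\le c$ for every network matrix $A$.

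\bigskip\noindent
Earlier work concerns constraints that are closed under taking subsets. For metrics, the factor $1/2$ is achievable under a cardinality constraint~\cite{HRT} and under a matroid constraint~\cite{AMT,BJLY}. It cannot be improved in polynomial time if planted clique is hard~\cite{BJLY}. Under a cardinality constraint, there is a quasi-polynomial approximation scheme for all metrics~\cite{ACLM} and a PTAS for doubling metrics~\cite{CEM}. For distances of negative type, Cevallos, Eisenbrand and Zenklusen~\cite{CEZ16} obtained the factor $1-O(\log k/k)$ under a matroid of rank $k$ by rounding a relaxation that they solve by convex programming. Using local search, they later improved this to $1-O(1/k)$ and gave a PTAS for the common \emph{independent sets} of two matroids~\cite{CEZ17}. This last result is the closest to ours. It covers bipartite matchings, but not perfect ones.

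Nonlinear objectives over bipartite perfect matchings can be optimized by randomized algebraic methods if they depend on a constant number of linear forms with small integer coefficients~\cite{BO}. The dispersion is not of this kind, since $D$ can have full rank. There is also work on finding several matchings that are far from each other~\cite{Gao,Hanaka}. That problem is different, as the feasibility of one matching does not depend on the others. We know of no previous constant-factor approximation for~\eqref{eq:msd}, even for bipartite perfect matchings.

\subsubsection*{Contributions of this paper}

The relaxation of~\cite{CEZ16} can be solved for very general linear constraints, but it is rounded there only over matroid polytopes. Does an approximation scheme still exist over integral polytopes in which single items can be neither exchanged nor discarded?

A small example shows the obstacle. A cycle of length $2k$ has two perfect matchings. Put distance $0$ between edges of the same matching and distance $1$ otherwise. Both matchings have dispersion $0$. Their average has value $k^2/2$, and a matching that misses just two vertices does almost as well. So neither the relaxation nor the problem over all matchings says anything about the optimum. Nevertheless, the answer is positive for flows.

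\begin{theorem}\label{thm:main}
For distances of negative type, $\MSD$ under flow constraints has a deterministic $(1-\epsilon)$-approximation algorithm with running time $n^{O(\epsilon^{-4})}$.
\end{theorem}

\begin{theorem}\label{thm:metric}
For arbitrary metrics, $\MSD$ under flow constraints has a deterministic $(1/2-\epsilon)$-approximation algorithm with the same running time.
\end{theorem}

\noindent Both proofs have two steps.
\begin{enumerate}[a)]
\item We fix $O(\epsilon^{-4})$ variables to their values in an optimal solution. This breaks the network into pieces without small balanced cuts, and the pieces keep this property in the residual graph of \emph{every} remaining solution. A long cycle leading towards the optimum can then be cut into short paths, each of which is closed up again at little cost.
\item We run a local search over the cycles that remove only a small share of the current value. Such cycles may have many arcs, but dynamic programming finds them. Along them, the gradient gives an accurate lower bound on the change in dispersion.
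\end{enumerate}

We also show that the relaxation is within a factor $1+\epsilon$ of the optimum on the face chosen in step~a) (Theorem~\ref{thm:face}), and that a constant number of distances and linear scores can be approximated simultaneously (Theorem~\ref{thm:multi}). Two lower bounds complete the picture (Theorem~\ref{thm:hard}). The exponent of the running time must grow polynomially in $1/\epsilon$, even if all solutions are large. And Theorem~\ref{thm:main} fails for transposes of network matrices, so total unimodularity alone is not enough. Our argument does not cover perfect matchings in non-bipartite graphs or common bases of arbitrary matroids, and we leave these open.

\section{Preliminaries}

Throughout, $0<\epsilon<1$, all input numbers are rational, and running times omit a factor polynomial in the input size. We write $\OPT$ for the optimal value of~\eqref{eq:msd}. We assume $\OPT>0$, since otherwise every feasible solution is optimal. For a vector $g$ and a set $A$, let $g(A)=\sum_{e\in A}g(e)$.

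\subsubsection*{Distances}

A \emph{distance} is a symmetric function $d:X\times X\to\R_{\ge0}$ with $d(i,i)=0$. It is a \emph{metric} if it obeys the triangle inequality. It is of \emph{negative type} if $y^TDy\le0$ for all $y\in\R^X$ whose entries sum to zero. Squared Euclidean distances have this property. We write $d(S,T)=\sum_{i\in S,j\in T}d(i,j)$, so that $f(S)=d(S,S)$.

Let $d$ be of negative type and let $x,y\in\R_{\ge0}^X$ be nonzero. As in~\cite{CEZ16}, we apply the definition to $x/\|x\|_1-y/\|y\|_1$ and obtain
\begin{equation}\label{eq:cs}
2\,x^TDy\ \ge\ \frac{\|y\|_1}{\|x\|_1}\,x^TDx+\frac{\|x\|_1}{\|y\|_1}\,y^TDy\ \ge\ 2\sqrt{x^TDx\cdot y^TDy}.
\end{equation}

\begin{lemma}\label{lem:dist}
Let $d$ be a metric or a distance of negative type. For nonempty $S,T\subseteq X$ and $i,j\in X$,
\begin{align}
|T|\,f(S)&\le2\,|S|\,d(T,S),\label{eq:star}\\
f(S)\,d(i,j)&\le8\,d(i,S)\,d(j,S).\label{eq:prod}
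\end{align}
\end{lemma}

\begin{proof}
For negative type, \eqref{eq:star} follows from the first inequality in~\eqref{eq:cs}. For a metric, sum $d(u,v)\le d(l,u)+d(l,v)$ over $l\in T$ and $u,v\in S$.

Applied to the sets $\{i,j\}$ and $\{l\}$, inequality~\eqref{eq:star} gives $d(i,j)\le2d(i,l)+2d(j,l)$. Averaging over $l\in S$ yields $d(i,j)\le\frac2{|S|}(d(i,S)+d(j,S))$. Multiply this by $f(S)$. By~\eqref{eq:star}, we may bound $f(S)$ by $2|S|d(j,S)$ in the first term and by $2|S|d(i,S)$ in the second. This gives~\eqref{eq:prod}.
\end{proof}

If $f(S)>0$, we define the \emph{normalized gradient} at $S$ by $g_S(i)=d(i,S)/f(S)$ for $i\in X$. It satisfies $g_S(S)=1$. If also $f(T)>0$, we write~\eqref{eq:prod} for the set $T$ and sum over $j\in S$ to get
\begin{equation}\label{eq:dom}
g_S(i)\le8\,g_T(i)\,g_S(T).
\end{equation}
Thus an item that carries a small share of the gradient at $T$ carries a small share of $g_S(T)$ for every $S$. Next, let $S'=(S\setminus R)\cup A$ with $R\subseteq S$ and $A\subseteq X\setminus S$. Then $f(S')\ge f(S)+2d(A,S)-2d(R,S)-2d(A,R)$. Bounding the last term by~\eqref{eq:prod} gives
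\begin{equation}\label{eq:step}
f(S')\ge f(S)\big(1+2g_S(A)-2g_S(R)-16\,g_S(A)\,g_S(R)\big).
\end{equation}

\subsubsection*{Flows and network matrices}

We allow parallel arcs and, after subdividing, assume that there are no loops. A \emph{flow} is a set $F\subseteq E$ whose characteristic vector $\chi^F$ is feasible for~\eqref{eq:msd}. The \emph{residual graph} $G_F$ arises from $G$ by reversing the arcs of $F$, and we identify its arcs with $E$. All paths, walks and cycles are directed.

We use the following standard facts, see~\cite{Schrijver}. If $C$ is a cycle of $G_F$, then $F\triangle C$ is a flow. If $F$ and $F'$ are flows, then $F\triangle F'$ is an arc-disjoint union of cycles of $G_F$. The linear relaxation of the constraints of~\eqref{eq:msd} is an integral polytope. In particular, one can efficiently find a flow that contains some prescribed arcs and avoids others, if there is one.

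A \emph{network matrix} $A$ has a row for each arc of a directed tree, and its columns are ordered pairs $(u,v)$ of nodes. An entry is $1$, $-1$ or $0$ according to whether the route in the tree from $u$ to $v$ uses the arc forwards, backwards or not at all. To express $Ax\le c$ in the form~\eqref{eq:msd}, add an item arc from $v$ to $u$ for each column. A vector $x\in\{0,1\}^X$ extends uniquely to a circulation, whose value on the $i$-th tree arc is $(Ax)_i\in[-|X|,|X|]$. The system therefore confines each tree arc to an interval of integers $[l,l']$ with $l'-l\le2|X|$. We account for $l$ units in $b$ and replace the arc by $l'-l$ parallel auxiliary arcs.

\section{A face on which small cycles suffice}

This section is about flows only. Let $F^*$ be a flow, and let $\mu\in\R^E_{\ge0}$ be a \emph{mass} distribution with $\mu(E)=1$. The mass $\bar\mu(U)$ of a vertex set $U$ is the total mass of the arcs whose tail in $G$ lies in $U$. A flow $F$ \emph{agrees} with $F^*$ on $Z\subseteq E$ if $F\cap Z=F^*\cap Z$.

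We first split the network along small balanced cuts, in the spirit of the decompositions into unbreakable sets used in parameterized algorithms~\cite{CLPPS}. What matters here is that one decomposition serves all residual graphs.

\begin{lemma}\label{lem:fix}
For each positive integer $q$ there are a set $Z\subseteq E$ with $|Z|\le q^2$ and a partition of $V$ with the following properties. Every arc outside $Z$ has mass at most $1/q$. Moreover, for every flow $F$ that agrees with $F^*$ on $Z$:
\begin{enumerate}[i)]
\item Each arc of $F\triangle F^*$ has both ends in the same part.
\item Let $U_1,U_2$ be subsets of one part, both of mass at least $1/q$, and let $c\in\R^E_{\ge0}$ satisfy $c(E)\le1$. Then $G_F-Z$ contains a path $Q$ from $U_1$ to $U_2$, possibly without arcs, such that $c(Q)\le1/q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain an ordered partition, which initially has the single part $V$. Initially $Z$ consists of the fewer than $q$ arcs of mass greater than $1/q$.

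Suppose that a part $W$ has a subset $U$ such that $\bar\mu(U)\ge1/q$, $\bar\mu(W\setminus U)\ge1/q$, and fewer than $q$ arcs of $G_{F^*}-Z$ lead from $U$ to $W\setminus U$. Then we add these arcs to $Z$ and replace $W$ by $U$ and $W\setminus U$, in this order. We repeat this as long as possible. Every part has mass at least $1/q$. So there are at most $q-1$ splits, and $|Z|\le q+(q-1)^2\le q^2$.

By construction, no arc of $G_{F^*}-Z$ leads from an earlier part to a later one. Hence every cycle of this graph stays in one part. Since $F\triangle F^*$ is a union of such cycles, i) follows.

For ii), let $W$ be the part, and assume that $U_1$ and $U_2$ are disjoint, as the claim is trivial otherwise. The graph $G_F[W]-Z$ arises from $G_{F^*}[W]-Z$ by reversing arc-disjoint cycles. A cycle enters a vertex set as often as it leaves it, so this reversal does not change the number of arcs leaving any set. Since $W$ was not split, every $U$ with $U_1\subseteq U\subseteq W\setminus U_2$ is left by at least $q$ arcs of $G_F[W]-Z$. Menger's theorem gives $q$ arc-disjoint paths from $U_1$ to $U_2$, and the cheapest of them costs at most $1/q$.
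\end{proof}

Now fix parameters $K\ge1$ and $0<\delta\le\kappa\le1/20$, and put
\begin{equation}\label{eq:param}
\beta=\frac{\delta}{12K},\qquad q=\left\lceil\frac{60K^2}{\delta^2}\right\rceil .
\end{equation}
Note that $5K/(\beta q)\le\delta$, and in particular $5/q<\beta$.

Let $F$ be a flow and let $g\in\R^E_{\ge0}$ be weights with $g(F)=1$. For a walk $P$ in $G_F$, let $a(P)$ be the weight of its arcs outside $F$, and let $r(P)$ be the weight of its arcs in $F$, both counted with multiplicity. For a cycle, these are the weights that it \emph{adds} and \emph{removes}. We set
\[
\gain(P)=(1-\kappa)\,a(P)-r(P),
\]
and we call a cycle $C$ \emph{improving} if $r(C)\le2\delta$ and $\gain(C)\ge\delta/n^3$.

\begin{theorem}\label{thm:cycle}
There is a polynomial-time procedure that, given $F,Z,g,\delta,\kappa$, either returns an improving cycle of $G_F-Z$ or fails, with the following guarantee. Suppose that $Z$ is the set of Lemma~\ref{lem:fix} for $F^*$, $\mu$ and $q$, that $F$ agrees with $F^*$ on $Z$, and that
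\begin{equation}\label{eq:K}
g(e)\le K\,\mu(e)\,g(F^*)\qquad\text{for all } e\in F^*.
\end{equation}
If the procedure fails, then $g(F^*)<1+10\kappa$.
\end{theorem}

Two ingredients of the proof have earlier counterparts. Cutting long alternating cycles into short paths is a common device for matchings~\cite{AFK,CVZ,CEZ17}, where one gives up an element at each cut. We cannot give up anything, and we use Lemma~\ref{lem:fix} to close the paths instead. A search for cycles under a budget appears in the work of D\"urr, El Maalouly and Wulf~\cite{DEW} on exact matching.

\begin{proof}
Let $\Gamma=g(F^*)$ and assume $\Gamma\ge1+10\kappa$. We first show that $G_F-Z$ has a cycle $C$ with
\begin{equation}\label{eq:exists}
r(C)\le\delta\qquad\text{and}\qquad\gain(C)\ge\delta/n^2.
\end{equation}

\emph{Cutting.} Decompose $F\triangle F^*$ into cycles of $G_F-Z$. Each lies within one part. A cycle of mass at most $3\beta$ is left as it is. Every other cycle is cut into paths of mass between $\beta$ and $3\beta$. To do so, walk along the cycle, end a path whenever its mass reaches $\beta$, and append the remainder to the last path. This works because each arc has mass at most $1/q<\beta$. We call the resulting cycles and paths \emph{pieces}. There are at most $n$ pieces, and at most $1/\beta$ of them are paths. They satisfy
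\[
\sum_P a(P)\le\Gamma,\qquad \sum_P r(P)\le1,\qquad \sum_P\big(a(P)-r(P)\big)=\Gamma-1 .
\]

\emph{Closing.} Let the piece $P$ be a path. Let $P_1$ be its shortest prefix and $P_2$ its shortest suffix of mass at least $1/q$. Each has mass at most $2/q$. Since $\mu(P)>4/q$, they are vertex-disjoint. Their vertex sets have mass at least $1/q$. We apply Lemma~\ref{lem:fix} with costs equal to $g$ on $F$ and zero elsewhere. This gives a path $Q$ from a vertex of $P_2$ to a vertex of $P_1$ with $r(Q)\le1/q$. Together with the portion of $P$ between its ends, $Q$ forms a closed walk $\hat P$ in $G_F-Z$, which may repeat arcs. The arcs of $P$ that are left out have mass at most $4/q$, and those outside $F$ belong to $F^*$. By~\eqref{eq:K},
\begin{equation}\label{eq:close}
r(\hat P)\le r(P)+\frac1q,\qquad
\gain(\hat P)\ge\gain(P)-\frac{4K\Gamma+1}{q}\ge\gain(P)-\frac{5K\Gamma}q .
\end{equation}
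If the piece $P$ is a cycle, let $\hat P=P$.

\emph{Counting.} Call a piece \emph{heavy} if $r(P)>\delta/2$, and \emph{light} otherwise. By~\eqref{eq:K}, a heavy piece has
\[
a(P)\le3\beta K\Gamma=\frac{\Gamma\delta}4\le\frac\Gamma2\,r(P).
\]
Let $h\in[0,1]$ be the sum of $r(P)$ over the heavy pieces. Then
\[
\sum_{P\text{ light}}\big(a(P)-r(P)\big)\ \ge\ \Gamma-1-\Big(\frac\Gamma2-1\Big)h\ \ge\ \min\Big\{\Gamma-1,\frac\Gamma2\Big\}\ \ge\ \frac{\Gamma-1}2 .
\]
From $\Gamma\ge1+10\kappa$ and $\kappa\le1/20$ we get $\Gamma-1\ge6\kappa\Gamma$. With~\eqref{eq:close}, this yields
\[
\sum_{P\text{ light}}\gain(\hat P)\ \ge\ \frac{\Gamma-1}2-\kappa\Gamma-\frac{5K\Gamma}{\beta q}\ \ge\ (2\kappa-\delta)\Gamma\ \ge\ \delta .
\]
For light $P$, the walk $\hat P$ has $r(\hat P)\le\delta$. It has at most $2n$ arcs, so it decomposes into at most $n$ cycles. The gain is additive, and there are at most $n^2$ cycles in total. One of them satisfies~\eqref{eq:exists}.

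\emph{Searching.} Round the contribution of each arc to $r$ up to a multiple of $\delta/n$. The procedure computes a closed walk of maximum gain in $G_F-Z$ among those with at most $n$ arcs and rounded $r$-value at most $2\delta$. This is a dynamic program over the first vertex, the current vertex, the number of arcs, and the $2n+1$ possible rounded values. The procedure decomposes this walk into cycles. It returns an improving one if there is any, and fails otherwise.

A cycle satisfying~\eqref{eq:exists} is one of the candidate walks. So the computed walk has gain at least $\delta/n^2$, and the best of its at most $n$ cycles is improving.
\end{proof}

\section{MSD under flow constraints}

We prove Theorems~\ref{thm:main} and~\ref{thm:metric} together. Let $\alpha=0$ if $d$ is of negative type, and let $\alpha=1$ if $d$ is a general metric. The local search is guided by the potential
\[
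\Phi(F)=f(S)\,|S|^{2\alpha},\qquad\text{where } S=F\cap X.
\]
The second factor compensates, in the metric case, for the fact that flows can contain different numbers of items. If $f(S)>0$, we use the weights
\begin{equation}\label{eq:g}
g(e)=\frac1{1+\alpha}\Big(g_S(e)+\frac\alpha{|S|}\Big)\quad\text{for } e\in X,
\end{equation}
and $g(e)=0$ for auxiliary arcs. They satisfy $g(F)=1$. We set $K=24$, $\kappa=\epsilon/20$ and $\delta=\kappa/32$. Then $q=O(\epsilon^{-2})$ by~\eqref{eq:param}.

\subsection*{The local search procedure}

We try all sets $Z_1\subseteq Z\subseteq E$ with $|Z|\le q^2$. For each choice, call a flow \emph{admissible} if its intersection with $Z$ is $Z_1$, and proceed as follows.
\begin{enumerate}
\item By testing all pairs of items, find an admissible flow $F$ containing two items whose distance is as large as possible. Skip this choice if no admissible flow contains two items at positive distance.
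\item As long as the procedure of Theorem~\ref{thm:cycle} returns a cycle $C$ for the current weights~\eqref{eq:g}, replace $F$ by $F\triangle C$.
\end{enumerate}
The output is the final flow of largest dispersion over all choices. We defer the proof of the next lemma until after the analysis.

\begin{lemma}\label{lem:progress}
If $C$ is improving for the weights~\eqref{eq:g}, then $\Phi(F\triangle C)\ge(1+2\delta/n^3)\,\Phi(F)$.
\end{lemma}

In particular, the dispersion stays positive. By the choice of the initial flow, no admissible flow has a potential more than $n^4$ times the initial one. So step~2 has $O(\delta^{-1}n^3\log n)$ iterations. There are at most $(2n+1)^{q^2}$ choices of $(Z,Z_1)$, which gives the claimed running time.

Let $F^*$ be an optimal flow and let $S^*=F^*\cap X$. Define the mass by $\mu(e)=g_{S^*}(e)$ for $e\in S^*$ and $\mu(e)=0$ otherwise. Consider the run in which $Z$ is the set of Lemma~\ref{lem:fix} and $Z_1=F^*\cap Z$. This run is not skipped, since $\OPT>0$. Let $F$ be its final flow and let $S=F\cap X$. For every item $e$ we have $1/|S|\le2g_S(e)$ by~\eqref{eq:star}. Together with~\eqref{eq:dom}, this gives for $e\in S^*$
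\[
(1+\alpha)\,g(e)\le3\,g_S(e)\le24\,\mu(e)\,g_S(S^*)\le24\,\mu(e)\,(1+\alpha)\,g(F^*).
\]
Hence~\eqref{eq:K} holds, and Theorem~\ref{thm:cycle} shows that $g(F^*)<1+\epsilon/2$.

If $d$ is of negative type, then~\eqref{eq:cs} gives
\[
g(F^*)=\frac{d(S^*,S)}{f(S)}\ge\sqrt{\frac{\OPT}{f(S)}} .
\]
Therefore $f(S)\ge(1+\epsilon/2)^{-2}\,\OPT\ge(1-\epsilon)\,\OPT$, which proves Theorem~\ref{thm:main}.

If $d$ is a metric, then $d(S^*,S)\ge\frac{|S|}{2|S^*|}\OPT$ by~\eqref{eq:star}. The inequality of arithmetic and geometric means gives
\[
g(F^*)=\frac12\left(\frac{d(S^*,S)}{f(S)}+\frac{|S^*|}{|S|}\right)\ge\sqrt{\frac{\OPT}{2f(S)}} .
\]
Therefore $f(S)\ge\frac12(1-\epsilon)\,\OPT$, which proves Theorem~\ref{thm:metric}.

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
We show more generally that every cycle $C$ of $G_F$ with $r(C)\le1/16$ satisfies
\begin{equation}\label{eq:progress}
\frac{\Phi(F\triangle C)}{\Phi(F)}\ \ge\ 1+2(1+\alpha)\Big(\big(1-16r(C)\big)\,a(C)-r(C)\Big).
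\end{equation}
The lemma follows, because an improving cycle has $16r(C)\le32\delta=\kappa$.

Let $A$ and $R$ be the sets of items that $C$ adds and removes. Put $a_1=g_S(A)$, $r_1=g_S(R)$, $a_2=\alpha|A|/|S|$ and $r_2=\alpha|R|/|S|$. Then $a_1+a_2=(1+\alpha)a(C)$ and $r_1+r_2=(1+\alpha)r(C)\le1/8$. By~\eqref{eq:step}, the dispersion is multiplied by at least $1+2u_1$, where $u_1=(1-8r_1)a_1-r_1$. The factor $|S|^{2\alpha}$ is multiplied by at least $1+2u_2$, where $u_2=a_2-r_2$. Both bounds are positive, and $u_1u_2\ge-a_1r_2-a_2r_1$. So their product is at least
\[
1+2(a_1+a_2)-2(r_1+r_2)-16(a_1+a_2)(r_1+r_2).
\]
Since $1+\alpha\le2$, this implies~\eqref{eq:progress}.
\end{proof}

\begin{remark}
A cardinality constraint is a flow constraint on parallel arcs between two vertices. So the hardness result of~\cite{BJLY} applies, and the constant $1/2$ in Theorem~\ref{thm:metric} is best possible if planted clique is hard.
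\end{remark}

\subsection*{The relaxation on the chosen face}

The variables fixed above also remove the integrality gap seen in the introduction.

\begin{theorem}\label{thm:face}
Let $d$ be of negative type, let $\OPT>0$, and let $F^*$ be an optimal flow. There is a set $Z$ of $O(\epsilon^{-4})$ arcs such that $x^TDx\le(1+\epsilon)\OPT$ for every $x\in[0,1]^E$ that satisfies the equations of~\eqref{eq:msd} and coincides with $\chi^{F^*}$ on $Z$.
\end{theorem}

\begin{proof}
Take $\mu$ and $Z$ as above, with $\alpha=0$. This time we work in $G_{F^*}$ with the weights $g=g_{S^*}$, so that $r$ equals the mass. Let $F'$ be a flow that agrees with $F^*$ on $Z$. Cut $F'\triangle F^*$ into pieces as in the proof of Theorem~\ref{thm:cycle}.

If a piece $P$ is a path, prolong it along its cycle at both ends, each time by a shortest stretch of mass at least $1/q$. By Lemma~\ref{lem:fix}, a path of mass at most $1/q$ leads from the later stretch back to the earlier one. We obtain a closed walk $\hat P$ that contains all of $P$ and has $r(\hat P)\le r(P)+5/q$. If $P$ is a cycle, let $\hat P=P$. In both cases $r(\hat P)\le4\beta\le\delta$.

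Since $F^*$ is optimal, \eqref{eq:progress} shows that $(1-16\delta)a(C)\le r(C)$ for each cycle $C$ in a decomposition of $\hat P$. Summing over all these cycles and all pieces gives
\[
(1-16\delta)\,g(F'\setminus F^*)\le g(F^*\setminus F')+\frac5{\beta q}\le g(F^*\setminus F')+\delta .
\]
Hence $g(F')\le(1+\delta)/(1-16\delta)\le1+20\delta$. The point $x$ is a convex combination of such flows $F'$, so $x^TD\chi^{F^*}\le(1+20\delta)\OPT$. By~\eqref{eq:cs}, we conclude that $x^TDx\le(1+20\delta)^2\,\OPT\le(1+\epsilon)\OPT$.
\end{proof}

\subsection*{Several distances and linear scores}

A linear score $w\in\R^X_{\ge0}$ fits our notation through its square $w(S)^2$, which is the quadratic form of the matrix $ww^T$. This matrix satisfies~\eqref{eq:prod} and the inequality between the outer terms of~\eqref{eq:cs}. The derivations of~\eqref{eq:dom} and~\eqref{eq:step} used only~\eqref{eq:prod}, symmetry and nonnegativity, so they apply to it as well.

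\begin{theorem}\label{thm:multi}
Let each of $f_1,\dots,f_m$ be the dispersion of a distance of negative type or the square of a nonnegative linear score, and let $\tau_1,\dots,\tau_m>0$. If some flow has $f_t\ge\tau_t$ for all $t$, then a flow with $f_t\ge(1-\epsilon)\tau_t$ for all $t$ can be found in time $n^{\mathrm{poly}(m/\epsilon)}$.
\end{theorem}

\begin{proof}
Put $\theta=\epsilon/(4m)$, $K=8m$, $\kappa=\theta/10$ and $\delta=c\,\kappa\epsilon\theta^2/m$, where $c>0$ is a small absolute constant. Let $\lambda(z)$ be $1$ for $z\le1-\epsilon$, be $\theta$ for $z\ge1$, and be linear in between. Let $\psi$ be a function with $\psi'(y)=\lambda(e^y)$. Then $\psi'$ is $(1/\epsilon)$-Lipschitz.

For a flow with item set $S$ and all $f_t(S)>0$, let $g^t_S$ be the normalized gradient of $f_t$, and set
\[
z_t=\frac{f_t(S)}{\tau_t},\qquad\Psi=\sum_t\psi(\ln z_t),\qquad\sigma=\sum_t\lambda(z_t),\qquad g=\frac1\sigma\sum_t\lambda(z_t)\,g^t_S .
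\]
Let $F^*$ be a flow that meets all targets, with item set $S^*$. Let $\mu=\frac1m\sum_tg^t_{S^*}$ on $S^*$, and $\mu=0$ elsewhere. Then~\eqref{eq:K} holds by~\eqref{eq:dom}. We guess the set $Z$ of Lemma~\ref{lem:fix}, the set $F^*\cap Z$, and a set of at most $2m$ items of $S^*$ on which every $f_t$ is positive. We start from an admissible flow containing these items, and apply improving cycles for the weights $g$ until the procedure fails.

Consider one improving cycle, and abbreviate $a=a(C)$ and $r=r(C)$. Let $a_t$ and $r_t$ be the $g^t_S$-weights that it adds and removes. Since $\lambda(z_t)/\sigma\ge\theta/m$, we have $r_t\le2m\delta/\theta\le1/8$. By~\eqref{eq:step}, each $f_t$ stays positive, and $\ln z_t$ changes by at least
\[
\Delta_t=\ln(1+2a_t-2r_t-16a_tr_t).
\]
This bound is nondecreasing in $a_t$, and $\psi$ is increasing. To bound the change of $\Psi$ from below, we may therefore scale down all $a_t$ by a common factor until $(1-\kappa)a-r=\delta/n^3$. Then $r\le a\le4\delta$, and so $a_t,r_t\le\eta:=4m\delta/\theta$. It follows that $\Delta_t\ge2(a_t-r_t)-O(\eta)(a_t+r_t)$ and $\Delta_t^2=O(\eta)(a_t+r_t)$. Hence $\Psi$ grows by at least
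\[
\sum_t\Big(\lambda(z_t)\Delta_t-\frac{\Delta_t^2}{2\epsilon}\Big)
\ \ge\ \sigma\Big(2(a-r)-O\Big(\frac\eta{\epsilon\theta}\Big)a\Big)
\ \ge\ 2\sigma\big((1-\kappa)a-r\big)\ \ge\ \frac{2\theta\delta}{n^3}.
\]
Here we used $\lambda\ge\theta$, and that $\eta/(\epsilon\theta)=4c\kappa$ with $c$ small. Each $|\ln z_t|$ is polynomially bounded in the input size, and $0<\psi'\le1$. So the number of iterations is polynomial in the input size and $m/\epsilon$.

At the end, Theorem~\ref{thm:cycle} gives $g(F^*)<1+\theta$. By~\eqref{eq:cs}, $g^t_S(S^*)\ge z_t^{-1/2}$. Consequently
\[
\sum_t\lambda(z_t)\big(z_t^{-1/2}-1\big)<\sigma\theta\le\epsilon/4 .
\]
A negative term in this sum has $z_t>1$, so it is at least $-\theta$. A term with $z_t\le1-\epsilon$ would be at least $\epsilon/2$, and would bring the sum to at least $\epsilon/2-m\theta=\epsilon/4$. Thus all $z_t$ exceed $1-\epsilon$.
\end{proof}

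\begin{remark}
Trying all targets on a geometric grid, and omitting objectives with target zero, gives a PTAS for the objective $f(S)+w(S)$, which is treated for matroids in~\cite{CEZ16}. In the same way, one obtains a PTAS for maximizing the smallest of a constant number of dispersions of negative type.
\end{remark}

\subsection*{Lower bounds}

We end with two reductions. The first starts from Multicolored Clique with color classes $V_1,\dots,V_k$. Under the Exponential Time Hypothesis (ETH), this problem cannot be solved in time $h(k)N^{o(k)}$ on instances of size $N$, for any computable $h$~\cite[Chapter~14]{Book}.

Take orthonormal vectors $e_{u,j}$ for $u\in V_i$ and $j\ne i$. A vertex $u\in V_i$ becomes an item with vector $-\sum_{j\ne i}e_{u,j}$. An edge between $u\in V_i$ and $v\in V_j$ becomes an item with vector $e_{u,j}+e_{v,i}$. We use squared Euclidean distances. The network is a series of $M=k(k+1)/2$ bundles of parallel arcs, one for each color and one for each pair of colors. A path through it selects one item from each bundle. If their vectors are $p_1,\dots,p_M$, its dispersion is
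\[
2M\sum_l\|p_l\|^2-2\Big\|\sum_lp_l\Big\|^2=2k^2(k^2-1)-2\Big\|\sum_lp_l\Big\|^2 .
\]
The integer vector $\sum_lp_l$ vanishes exactly when the selected vertices and edges form a clique. So a $(1-k^{-4})$-approximation decides the instance. We can also make all solutions large. If the network has $n_0$ arcs, replace each by a path of $n_0$ items with the same vector. This only multiplies all values by $n_0^2$.

The second reduction starts from Maximum Edge Biclique. Amb\"uhl, Mastrolilli and Svensson~\cite{AMS} showed that, for some $\gamma>0$, it has no polynomial-time $N^{-\gamma}$-approximation on graphs of size $N$, unless SAT on instances of size $L$ has randomized algorithms with running time $2^{L^\xi}$ for every $\xi>0$.

Given a bipartite graph with sides $X_1$ and $X_2$, take its vertices as the items. Impose $x_u+x_v\le1$ for each non-adjacent pair $u\in X_1$, $v\in X_2$. The transpose of this constraint matrix is a network matrix. Its tree is a star, with the arcs of $X_1$ pointing to the center and those of $X_2$ pointing away. Put distance $1$ between the sides and $0$ within them. This is a metric of negative type. The feasible sets $S$ are the bicliques, and $f(S)=2|S\cap X_1||S\cap X_2|$ is twice their number of edges. We have shown the following.

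\begin{theorem}\label{thm:hard}
Consider $\MSD$ with distances of negative type.
\begin{enumerate}[i)]
\item Under ETH, no algorithm achieves the factor $1-\epsilon$ in time $h(\epsilon)\,n^{o(\epsilon^{-1/4})}$ for a computable $h$. This holds even for paths in acyclic digraphs in which every solution has at least $\sqrt n$ items.
\item If the constraint matrix is the transpose of a network matrix, then for some $\gamma>0$ there is no polynomial-time $|X|^{-\gamma}$-approximation, unless SAT has randomized algorithms with running time $2^{L^\xi}$ for every $\xi>0$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{AMT} Z.~Abbassi, V.~S.~Mirrokni and M.~Thakur. Diversity maximization under matroid constraints. \emph{KDD}, 2013.

\bibitem{ACLM} A.~Abboud, V.~Cohen-Addad, E.~Lee and P.~Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. \emph{ICALP}, 2022. arXiv:2203.01857.

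\bibitem{AMS} C.~Amb\"uhl, M.~Mastrolilli and O.~Svensson. Inapproximability results for maximum edge biclique, minimum linear arrangement, and sparsest cut. \emph{SIAM J. Comput.} 40, 2011.

\bibitem{AFK} S.~Arora, A.~Frieze and H.~Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. \emph{Math. Program.} 92, 2002.

\bibitem{BO} Y.~Berstein and S.~Onn. Nonlinear bipartite matching. \emph{Discrete Optim.} 5, 2008.

\bibitem{BJLY} A.~Borodin, A.~Jain, H.~C.~Lee and Y.~Ye. Max-sum diversification, monotone submodular functions, and dynamic updates. \emph{ACM Trans. Algorithms} 13, 2017. arXiv:1203.6397.

\bibitem{CEM} A.~Cevallos, F.~Eisenbrand and S.~Morell. Diversity maximization in doubling metrics. \emph{ISAAC}, 2018. arXiv:1809.09521.

\bibitem{CEZ16} A.~Cevallos, F.~Eisenbrand and R.~Zenklusen. Max-sum diversity via convex programming. \emph{SoCG}, 2016. arXiv:1511.07077.

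\bibitem{CEZ17} A.~Cevallos, F.~Eisenbrand and R.~Zenklusen. Local search for max-sum diversification. \emph{SODA}, 2017. arXiv:1607.04557.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. \emph{SODA}, 2011.

\bibitem{Book} M.~Cygan, F.~V.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{CLPPS} M.~Cygan, D.~Lokshtanov, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. Minimum bisection is fixed parameter tractable. \emph{STOC}, 2014.

\bibitem{DEW} A.~D\"urr, N.~El Maalouly and L.~Wulf. An approximation algorithm for the exact matching problem in bipartite graphs. \emph{APPROX}, 2023.

\bibitem{Gao} J.~Gao, M.~Goswami, Karthik C.~S., M.-T.~Tsai, S.-Y.~Tsai and H.-T.~Yang. Obtaining approximately optimal and diverse solutions via dispersion. arXiv:2202.10028, 2022.

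\bibitem{Hanaka} T.~Hanaka, M.~Kiyomi, Y.~Kobayashi, Y.~Kobayashi, S.~Kumabe, K.~Kurita and Y.~Otachi. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940.

\bibitem{HRT} R.~Hassin, S.~Rubinstein and A.~Tamir. Approximation algorithms for maximum dispersion. \emph{Oper. Res. Lett.} 21, 1997.

\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Volume~A. Springer, 2003.

\end{thebibliography}

\end{document}
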